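\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title[$U$-statistics indexed by a random walk]{A Short Proof of the Stable Limit Theorem for $U$-Statistic Processes Indexed by a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let an i.i.d.\ scenery be observed along an independent, irreducible and strongly aperiodic random walk on $\Z$ whose steps are normally attracted to an $\alpha$-stable law. Franke, P\`ene and Wendler derived a functional limit theorem for $U$-statistics of these observations from the known theorems for their partial sums. The kernel is symmetric, centered and integrable on the diagonal, its linear projection is normally attracted to a $\beta$-stable law with $1<\beta\le2$, and it has a moment of order greater than $2\beta/(1+\beta)$. We give a short proof of this theorem, restoring a factor $t$ in the limit process. If one visit to each site is chosen at random, the off-diagonal Hoeffding remainder becomes an average of martingales. Doob's inequality then replaces truncation and chaining.
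\end{abstract}

\maketitle

\section{Introduction}

A random walk in random scenery, in the sense of Kesten and Spitzer \cite{kest}, adds up the values that a walker finds at the sites it visits. Let $(S_n)_{n\in\Z}$ be a random walk on $\Z$ with $S_0=0$ and i.i.d.\ steps $X_n=S_n-S_{n-1}$, and let the scenery $(\xi_x)_{x\in\Z}$ be i.i.d.\ and independent of the walk. Throughout, the walk is irreducible and strongly aperiodic, and $n^{-1/\alpha}S_n$ converges in distribution to a nondegenerate $\alpha$-stable law, $0<\alpha\le2$. For sceneries normally attracted to a stable law, the scaling limits of $\sum_{i=1}^n\xi_{S_i}$ are given in \cite{kest} for $\alpha>1$ and in \cite{cast,DU} for $\alpha\le1$; see also Bolthausen \cite{bolt}.

This note concerns the corresponding $U$-statistic
\begin{equation*}
U_n:=\sum_{1\le i<j\le n}h(\xi_{S_i},\xi_{S_j}).
\end{equation*}
The kernel $h$ is always measurable and symmetric, with
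\begin{equation}\label{kernel}
E|h(\xi_1,\xi_2)|<\infty,\qquad E|h(\xi_1,\xi_1)|<\infty,\qquad Eh(\xi_1,\xi_2)=0.
\end{equation}
Put $h_1(u):=Eh(u,\xi_1)$ and $h_2(u,v):=h(u,v)-h_1(u)-h_1(v)$. Hoeffding's decomposition \cite{hoef} reads $U_n=(n-1)L_n+R_n$, where
\begin{equation*}
L_n:=\sum_{i=1}^nh_1(\xi_{S_i}),\qquad R_n:=\sum_{1\le i<j\le n}h_2(\xi_{S_i},\xi_{S_j}).
\end{equation*}
The linear part $L_n$ is itself a random walk in random scenery. The task is therefore to show that $\max_{k\le n}|R_k|$ is negligible.

Kernels with finite fourth moments were treated by Cabus and Guillotin-Plantard \cite{cab} and by Guillotin-Plantard and Ladret \cite{guil}. The theorem for kernels that may have infinite variance is due to Franke, P\`ene and Wendler \cite{fpw}, and theirs is the only earlier proof we know. Following Heinrich and Wolf \cite{hein}, they truncate $h$ at a level that depends on the time scale and decompose the truncated kernel again. They estimate the resulting error terms with two maximal inequalities of M\'oricz \cite{mori} and with the first two moments of the number of self-intersections of the walk. A different regime, in which a L\'evy sheet appears in the limit, is studied by point process methods in \cite{fpw2}.

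For independent observations the remainder is a martingale, and the inequalities of Doob and of von Bahr and Esseen \cite{bahr} bound its maximum without truncation. This is well known; Giraudo \cite[Corollary 1.8]{gira} gives a general weighted version. Such bounds do not apply directly here, because a return of the walk changes the weight of a scenery value that has already been seen.

We remove this obstacle by choosing, independently for each site, one of its visits before time $n$, and moving the whole weight of the site to that visit. The off-diagonal part of the remainder becomes a martingale with unchanged final value, and averaging over the choices gives back the original process. Only a moment at the single time $n$ is then left to estimate, and the only property of the walk needed for this is $P(S_k=0)=O(k^{-1/\alpha})$.

Proving a maximal inequality by writing a process as a conditional expectation of a martingale is an idea of Rota \cite{rota}. Writing a multilinear form as an average over independent indicators is also classical, see Owen \cite{owen}. We have not seen these devices applied to the present problem. The limit theorems for $L_n$ are quoted from the same sources as in \cite{fpw}. The one tightness statement for $L_n$ that is proved in \cite{fpw}, by the method of \cite{bolt}, also follows from our martingale, and so does the transfer of the law of the iterated logarithm from $L_n$ to $U_n$.

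\section{Main Results}

For $t\in[0,1]$ we set $U_n(t):=U_{\lfloor nt\rfloor}$ if $\alpha\le1$. If $\alpha>1$, we let $U_n(\cdot)$ be the polygonal line through the points $(k/n,U_k)$, $0\le k\le n$. The process $L_n(\cdot)$ is defined likewise.

We shall assume that $h_1(\xi_1)$ is in the normal domain of attraction of a $\beta$-stable law. Then $n^{-1/\beta}\sum_{x=1}^{\lfloor nt\rfloor}h_1(\xi_x)$ converges to a $\beta$-stable L\'evy process $Y$. For $\alpha>1$, let $T_t(x)$ be the local time of the stable process that is the limit of $n^{-1/\alpha}S_{\lfloor nt\rfloor}$. The Kesten--Spitzer process is
\begin{equation*}
\Delta_t:=\int_0^\infty T_t(x)\,dZ_+(x)+\int_0^\infty T_t(-x)\,dZ_-(x),
\end{equation*}
where $Z_+$ and $Z_-$ are copies of $Y$, and $Z_+$, $Z_-$, $T$ are independent.

\begin{theo}[Franke, P\`ene, Wendler]\label{theo1}
Let the walk, the scenery and the kernel be as in the introduction. Suppose that $h_1(\xi_1)$ is in the normal domain of attraction of a $\beta$-stable law, $1<\beta\le2$, and that $E|h(\xi_1,\xi_2)|^\eta<\infty$, where $\eta=\frac{2\beta'}{1+\beta'}$ for some $\beta'>\beta$.
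\begin{itemize}
\item For $1<\alpha\le2$,
\begin{equation*}
\big(n^{-2+\frac1\alpha-\frac1{\alpha\beta}}U_n(t)\big)_{t\in[0,1]}\Rightarrow(t\Delta_t)_{t\in[0,1]}\quad\text{in }C[0,1].
\end{equation*}
\item For $\alpha=1$, suppose also that $S_n/n\Rightarrow aZ$ with $a>0$ and $Z$ standard Cauchy. Then
\begin{equation*}
\big(n^{-1-\frac1\beta}(\log n)^{\frac{1-\beta}\beta}U_n(t)\big)_{t\in[0,1]}\Rightarrow(c\,tY_t)_{t\in[0,1]},\qquad c^\beta=\frac{\Gamma(\beta+1)}{(a\pi)^{\beta-1}}.
\end{equation*}
\item For $0<\alpha<1$,
\begin{equation*}
\big(n^{-1-\frac1\beta}U_n(t)\big)_{t\in[0,1]}\Rightarrow(b\,tY_t)_{t\in[0,1]},\qquad b^\beta=E\Big[\Big(\sum_{i\in\Z}\ind_{\{S_i=0\}}\Big)^{\beta-1}\Big].
\end{equation*}
\end{itemize}
In the last two cases the convergence holds for the finite-dimensional distributions, in $(D[0,1],M_1)$ when $\beta<2$, and in $(D[0,1],J_1)$ when $\beta=2$.
\end{theo}

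This is Theorem 1 of \cite{fpw} (we refer to the arXiv version) with two slips corrected. First, $Y$ has to be built from $h_1(\xi_x)$ rather than from $\xi_x$. Second, the limits are printed there without the factor $t$, and in that form the statement is false. Indeed, for $h(u,v)=u+v$ and a centered scenery one has exactly $U_{\lfloor nt\rfloor}=(\lfloor nt\rfloor-1)L_{\lfloor nt\rfloor}$, and $(\lfloor nt\rfloor-1)/n\to t$. Remark \ref{remt} gives the normalization that produces the printed limits. Remark \ref{remend} shows that $\beta'=\beta$ may also be allowed in Theorem \ref{theo1}.

The same estimate yields the almost sure result of \cite{fpw}.

\begin{theo}[Franke, P\`ene, Wendler]\label{theo2}
Under the assumptions of Theorem \ref{theo1} with $\alpha=\beta=2$, almost surely and for either sign,
\begin{equation*}
\limsup_{n\to\infty}\frac{\pm U_n}{n^{7/4}(\log\log n)^{3/4}}=\limsup_{n\to\infty}\frac{\pm L_n}{(n\log\log n)^{3/4}}.
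\end{equation*}
\end{theo}

If $h_1(\xi_1)$ and $X_1$ have a finite moment of some order greater than two, then by Zhang \cite[Corollary 1]{zhan} the right-hand side is almost surely $\kappa\var(h_1(\xi_1))^{1/2}\var(X_1)^{-1/4}$ with a universal constant $\kappa$. This constant is printed as $2^{1/4}/3$ in \cite{fpw}, whereas the value we recall from Cs\'aki, K\"onig and Shi \cite{csak} is $2^{5/4}/3$. It belongs to the theory of $L_n$, and we neither use nor rederive it.

\section{Auxiliary Results}

Let $N_k(x):=\#\{1\le i\le k:S_i=x\}$ and $V_n:=\sum_xN_n(x)^2$. We write $E_S$ for the expectation given the walk, $\|h\|_p$ for the $L^p$-norm of $h(\xi_1,\xi_2)$, and $C$ for constants that do not depend on $n$. Grouping the summands by sites gives $L_k=\sum_xN_k(x)h_1(\xi_x)$ and $R_k=Q_k+D_k$, with
\begin{equation*}
Q_k:=\sum_{x<y}N_k(x)N_k(y)h_2(\xi_x,\xi_y),\qquad D_k:=\sum_x\binom{N_k(x)}2h_2(\xi_x,\xi_x).
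\end{equation*}
By \eqref{kernel},
\begin{equation}\label{degen}
Eh_1(\xi_x)=0,\qquad E[h_2(\xi_x,\xi_y)\mid\xi_x]=E[h_2(\xi_x,\xi_y)\mid\xi_y]=0\quad(x\ne y).
\end{equation}
The main point of this note is that $L$ and $Q$ satisfy Doob's inequality, although they need not be martingales.

\begin{prop}\label{doob}
Let $W$ stand for $L$ or for $Q$. For $p>1$ and $\lambda\ge0$,
\begin{equation*}
E_S\max_{k\le n}\big(|W_k|-\lambda\big)_+^p\le\Big(\frac p{p-1}\Big)^pE_S\big(|W_n|-\lambda\big)_+^p.
\end{equation*}
\end{prop}

\begin{proof}
Fix the walk. Only the sites $x\in\{S_1,\dots,S_n\}$ matter. For each of them choose $\tau_x$ uniformly from $\{1\le i\le n:S_i=x\}$, independently of the other choices and of the scenery. Denote the average over these choices by $E_\tau$, and put
\begin{equation*}
\tilde N_k(x):=N_n(x)\ind_{\{\tau_x\le k\}},\qquad\text{so that}\qquad E_\tau\tilde N_k(x)=N_k(x).
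\end{equation*}
Define $\tilde W_k$ like $W_k$, with $\tilde N_k$ in place of $N_k$. The two weights in a term of $Q_k$ belong to distinct sites, so independence gives
\begin{equation}\label{average}
W_k=E_\tau\tilde W_k.
\end{equation}
Now fix $\tau$ as well, and condition $W_n$ on the variables $\xi_x$ with $\tau_x\le k$. Terms that involve only these variables are unchanged, and all other terms vanish by \eqref{degen}. The result is $\tilde W_k$. Hence $(\tilde W_k)_{k\le n}$ is a martingale with final value $W_n$, whatever $\tau$ is.

The function $\varphi(u)=(|u|-\lambda)_+$ and its $p$-th power are convex. By \eqref{average} and Jensen's inequality, followed by Doob's inequality for the submartingale $\varphi(\tilde W_k)$,
\begin{equation*}
E_S\max_{k\le n}\varphi(W_k)^p\le E_\tau E_S\max_{k\le n}\varphi(\tilde W_k)^p\le\Big(\frac p{p-1}\Big)^pE_S\,\varphi(W_n)^p.\qedhere
\end{equation*}
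\end{proof}

\begin{prop}\label{remainder}
If $1<p\le2$ and $\|h\|_p<\infty$, then
\begin{equation*}
E\max_{k\le n}|R_k|\le\frac{6p}{p-1}\,\|h\|_p\,n^2\Big(\frac{EV_n}{n^2}\Big)^{2-\frac2p}+E|h_2(\xi_1,\xi_1)|\;EV_n.
\end{equation*}
\end{prop}

\begin{proof}
Since $\max_{k\le n}|D_k|\le\sum_xN_n(x)^2|h_2(\xi_x,\xi_x)|$, the diagonal part contributes at most the last term, which is finite by \eqref{kernel}.

For $Q_n$ we use the inequality of von Bahr and Esseen \cite[Theorem 2]{bahr}: martingale differences $d_j$ satisfy $E|\sum_jd_j|^p\le2\sum_jE|d_j|^p$ for $1\le p\le2$. Fix the walk. By \eqref{degen}, the sums $\sum_{x:\,x<y}N_n(x)h_2(\xi_x,\xi_y)$ are martingale differences in $y$. Given $\xi_y$, the terms of each such sum are independent and centered. Two applications of the inequality give
\begin{align*}
E_S|Q_n|^p&\le2\sum_yN_n(y)^p\,E_S\Big|\sum_{x:\,x<y}N_n(x)h_2(\xi_x,\xi_y)\Big|^p\\
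&\le4\|h_2\|_p^p\sum_{x<y}N_n(x)^pN_n(y)^p\le2\|h_2\|_p^p\Big(\sum_xN_n(x)^p\Big)^2.
\end{align*}
Here $\|h_2\|_p\le3\|h\|_p$. Jensen's inequality for the probability weights $N_n(x)/n$ and the concave function $u\mapsto u^{p-1}$ shows that $\sum_xN_n(x)^p\le n(V_n/n)^{p-1}=n^p(V_n/n^2)^{p-1}$. Proposition \ref{doob} with $\lambda=0$ now yields
\begin{equation*}
E_S\max_{k\le n}|Q_k|\le\frac p{p-1}\big(E_S|Q_n|^p\big)^{\frac1p}\le\frac{6p}{p-1}\,\|h\|_p\,n^2\Big(\frac{V_n}{n^2}\Big)^{2-\frac2p}.
\end{equation*}
As $0<2-2/p\le1$, we may average over the walk by Jensen's inequality.
\end{proof}

To treat all $\alpha$ together, define for $n\ge2$
\begin{equation*}
(r_n,\Lambda):=\begin{cases}(n^{1/\alpha},\ \Delta)&\text{if }\alpha>1,\\ (n/\log n,\ cY)&\text{if }\alpha=1,\\ (n,\ bY)&\text{if }\alpha<1,\end{cases}\qquad\qquad\nu_n:=n\,r_n^{\frac1\beta-1}.
\end{equation*}
The sequence $\nu_n$ increases to infinity, and Theorem \ref{theo1} asserts that $U_n(t)/(n\nu_n)\Rightarrow t\Lambda_t$. We quote the following results on random walks in random scenery, applied to the scenery $h_1(\xi_x)$.

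\begin{prop}[\cite{kest,cast,DU}]\label{linear}
Under the assumptions of Theorem \ref{theo1}, the finite-dimensional distributions of $L_n(\cdot)/\nu_n$ converge to those of $\Lambda$. The convergence holds in $C[0,1]$ if $\alpha>1$, in $(D[0,1],M_1)$ if $\alpha\le1$ and $\beta<2$, and in $(D[0,1],J_1)$ if $\alpha=1$ and $\beta=2$.
\end{prop}

For $\alpha>1$ this is \cite[Theorem 1.1]{kest}. For $\alpha\le1$ it is Theorem 1 and Remark 2 in the journal version of \cite{cast}, except for the $J_1$ statement, which is in \cite{DU}.

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{theo1}]
\emph{The remainder.} Gnedenko's local limit theorem \cite[Theorem 4.2.1]{ibra} gives $P(S_k=0)\le Ck^{-1/\alpha}$ for $k\ge1$. Hence
\begin{equation}\label{EV}
EV_n=\sum_{|k|<n}(n-|k|)P(S_k=0)\le Cn\sum_{k=1}^nk^{-\frac1\alpha}\le C\,\frac{n^2}{r_n}.
\end{equation}
We have $1<\eta<2$ and $2-2/\eta=1-1/\beta'$. Proposition \ref{remainder} with $p=\eta$ therefore gives
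\begin{equation}\label{key}
\frac{E\max_{k\le n}|R_k|}{n\nu_n}\le C\,r_n^{\frac1{\beta'}-\frac1\beta}\longrightarrow0.
\end{equation}

\emph{The linear part.} Proposition \ref{linear} gives $L_n(\cdot)/\nu_n\Rightarrow\Lambda$ in every required sense, except for the $J_1$-convergence when $\alpha<1$ and $\beta=2$. In that case $\sigma^2:=Eh_1(\xi_1)^2$ is finite, and the identity in \eqref{EV} shows that
\begin{equation*}
EL_n^2/n=\sigma^2EV_n/n\longrightarrow\sigma^2b^2=E(bY_1)^2.
\end{equation*}
Since also $L_n/\sqrt n\Rightarrow bY_1$, the variables $L_n^2/n$ are uniformly integrable. By Markov's inequality and Proposition \ref{doob},
\begin{equation*}
\sup_n\lambda^2P\Big(\max_{k\le n}|L_k|\ge2\lambda\sqrt n\Big)\le4\sup_nE\Big(\frac{|L_n|}{\sqrt n}-\lambda\Big)_+^2\longrightarrow0\qquad(\lambda\to\infty).
\end{equation*}
For partial sums of a stationary sequence, such as $(h_1(\xi_{S_i}))_{i\ge1}$, this condition implies that the rescaled polygonal process is tight in $C[0,1]$ \cite[Section 8]{bill}. Its distance from the step process is at most its modulus of continuity at $1/n$. Both processes therefore converge to $bY$, and the remaining case follows.

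\emph{Conclusion.} The difference $U_n(t)-ntL_n(t)$ is a convex combination of the numbers $U_k-ntL_k=(k-1-nt)L_k+R_k$ with $0\le k\le n$ and $|k-nt|\le1$. Using $E\max_{k\le n}|L_k|\le nE|h_1(\xi_1)|$ and \eqref{key}, we get
\begin{equation}\label{close}
E\sup_{t\in[0,1]}\Big|\frac{U_n(t)}{n\nu_n}-t\,\frac{L_n(t)}{\nu_n}\Big|\le\frac{2E|h_1(\xi_1)|}{\nu_n}+\frac{E\max_{k\le n}|R_k|}{n\nu_n}\longrightarrow0.
\end{equation}
This settles the finite-dimensional distributions.

The map $\Phi f(t):=tf(t)$ is continuous for the uniform norm, and hence $J_1$-continuous at every continuous $f$. It is also $M_1$-continuous. Indeed, if $(s,u)$ parametrizes the completed graph of $f$, with time component $s$, then $(s,su)$ parametrizes that of $\Phi f$. Moreover $|su-s'u'|\le\|f\|_\infty|s-s'|+|u-u'|$ for any parametrization $(s',u')$ of another completed graph. So $\Phi(L_n(\cdot)/\nu_n)\Rightarrow\Phi\Lambda$ in the topology stated in the theorem. The uniform distance dominates the $J_1$- and $M_1$-distances, so \eqref{close} and Slutsky's theorem finish the proof.
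\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
The bound \eqref{key} is summable along $n=2^l$. Thus $\max_{k\le2^l}|R_k|=o(2^l\nu_{2^l})$ almost surely. Since $2^l\nu_{2^l}\le Cn\nu_n$ for $2^{l-1}<n\le2^l$, we obtain
\begin{equation}\label{as}
\frac{U_n}{n-1}-L_n=\frac{R_n}{n-1}=o(\nu_n)\quad\text{almost surely}
\end{equation}
in all cases of Theorem \ref{theo1}. For $\alpha=\beta=2$ we have $\nu_n=n^{3/4}$, and the claim follows.
\end{proof}

\begin{rem}\label{remt}
As $\nu_n$ increases to infinity, \eqref{as} gives $\max_{2\le k\le n}|U_k/(k-1)-L_k|=o(\nu_n)$ almost surely. If $U_k$ is divided by $\max(k-1,1)\,\nu_n$ instead of $n\nu_n$, Theorem \ref{theo1} therefore holds with the limits $\Delta$, $cY$ and $bY$ printed in \cite{fpw}.
\end{rem}

\begin{rem}\label{remend}
Theorem \ref{theo1} remains true for $\eta=2\beta/(1+\beta)$. We only need the left-hand side of \eqref{key} to tend to zero. Given $\varepsilon>0$, write $h=h'+h''$ with $h'$ bounded, symmetric and centered, and with $\|h''\|_\eta<\varepsilon$. Both kernels satisfy \eqref{kernel}, and $R_k$ is linear in the kernel. Apply Proposition \ref{remainder} to $h'$ with $p=2$ and to $h''$ with $p=\eta$. By \eqref{EV}, the left-hand side of \eqref{key} is at most $C\varepsilon+C_\varepsilon r_n^{-1/\beta}$, where $C$ does not depend on $\varepsilon$. Now let $n\to\infty$ and then $\varepsilon\to0$.
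\end{rem}

\begin{thebibliography}{99}

\bibitem{bahr} B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, \emph{Ann. Math. Statist.} 36 (1965) 299--303.

\bibitem{bill} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed., Wiley, New York (1999).

\bibitem{bolt} E. Bolthausen, A central limit theorem for two-dimensional random walks in random sceneries, \emph{Ann. Probab.} 17 (1989) 108--115.

\bibitem{cab} P. Cabus, N. Guillotin-Plantard, Functional limit theorems for $U$-statistics indexed by a random walk, \emph{Stochastic Process. Appl.} 101 (2002) 143--160.

\bibitem{cast} F. Castell, N. Guillotin-Plantard, F. P\`ene, Limit theorems for one and two-dimensional random walks in random scenery, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49 (2013) 506--528.

\bibitem{csak} E. Cs\'aki, W. K\"onig, Z. Shi, An embedding for the Kesten--Spitzer random walk in random scenery, \emph{Stochastic Process. Appl.} 82 (1999) 283--292.

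\bibitem{DU} G. Deligiannidis, S. Utev, An asymptotic variance of the self-intersections of random walks, \emph{Sib. Math. J.} 52 (2011) 639--650.

\bibitem{fpw} B. Franke, F. P\`ene, M. Wendler, Stable limit theorem for $U$-statistic processes indexed by a random walk, arXiv:1212.2133.

\bibitem{fpw2} B. Franke, F. P\`ene, M. Wendler, Convergence of $U$-statistics indexed by a random walk to stochastic integrals of a L\'evy sheet, arXiv:1401.7958.

\bibitem{gira} D. Giraudo, Deviation and moment inequalities for Banach-valued $U$-statistics, arXiv:2405.01902.

\bibitem{guil} N. Guillotin-Plantard, V. Ladret, Limit theorems for $U$-statistics indexed by a one dimensional random walk, \emph{ESAIM Probab. Stat.} 9 (2005) 98--115.

\bibitem{hein} L. Heinrich, W. Wolf, On the convergence of $U$-statistics with stable limit distribution, \emph{J. Multivariate Anal.} 44 (1993) 266--278.

\bibitem{hoef} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.} 19 (1948) 293--325.

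\bibitem{ibra} I.A. Ibragimov, Yu.V. Linnik, \emph{Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, Groningen (1971).

\bibitem{kest} H. Kesten, F. Spitzer, A limit theorem related to a new class of self similar processes, \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979) 5--25.

\bibitem{mori} F. M\'oricz, Moment inequalities and the strong laws of large numbers, \emph{Z. Wahrsch. Verw. Gebiete} 35 (1976) 299--314.

\bibitem{owen} G. Owen, Multilinear extensions of games, \emph{Management Sci.} 18 (1972) P64--P79.

\bibitem{rota} G.-C. Rota, An ``Alternierende Verfahren'' for general positive operators, \emph{Bull. Amer. Math. Soc.} 68 (1962) 95--102.

\bibitem{zhan} L. Zhang, Strong approximation for the general Kesten--Spitzer random walk in independent random scenery, \emph{Sci. China Ser. A} 44 (2001) 619--630.

\end{thebibliography}

\end{document}
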